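# Structural Causal Ambiguity Sets without Invertibility: The Sharp Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An ambiguity set for distributionally robust optimization must be large enough to contain the true law. Ehyaei, Farnadi and Samadi showed that known, invertible structural equations let its radius shrink with an exponent that does not depend on the number of variables. For scalar noise, the 1-Wasserstein radius is of order $N^{-1/2}$ with $N$ samples. We determine how much of this survives without invertibility. Suppose the known equations are Lipschitz in the parents and $C^\beta$, $\beta\ge1$, in a $d$-dimensional noise. Then the best exponent valid on all graphs is exactly

$$\min\Big\{\frac{d+2\beta}{4d+4\beta},\ \frac1d\Big\}.$$

For Lipschitz equations and scalar noise it equals $3/8$. The root-$N$ rate already fails for a Markov chain of twenty scalar variables with one non-invertible equation. The lower bound stores a locally decodable code in the noise law and uses the equation as its decoder. A multiscale minimum-distance estimator attains the exponent on every graph.

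## 1 Introduction

Distributionally robust optimization guards against the worst law in an ambiguity set built from $N$ samples. The smaller the set, the tighter the guarantee. Without structure, a Wasserstein ball in dimension $D\ge3$ needs a radius of order $N^{-1/D}$ to contain the truth.

Ehyaei, Farnadi and Samadi (2025), EFS below, avoid this rate for a structural causal model (SCM) with known equations. They invert the equations, estimate each noise law separately, and push the product of the estimates forward. If each noise has dimension $d$, the 1-Wasserstein radius is of order $N^{-1/\max\{d,2\}}$, up to a logarithm when $d=2$ (their Proposition 11). The number of variables does not enter the exponent.

The first step of this method requires that the noise can be recovered from the data. An absolute value, a saturation or a periodic response can prevent this, and EFS leave general SCMs to future work. Two questions arise.

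- **Q1.** Is invertibility needed for the rate, or only for this estimator?
- **Q2.** Without invertibility, what is the best exponent that holds on every graph?

Non-identifiability of the noise does not answer Q1. An ambiguity set only has to cover the observational law, which is always identifiable.

| Setting | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Known invertible equations (EFS) | $1/2$ | $1/2$ | $1/3$ | $1/d$ |
| Lipschitz kernels on a path (Bartl–Eckstein, upper bound) | $1/3$ | $1/4$ | $1/6$ | $1/(2d)$ |
| Known Lipschitz equations (standard covering bound) | $1/3$ | $1/4$ | $1/5$ | $1/(d+2)$ |
| **Known Lipschitz equations (sharp)** | $\mathbf{3/8}$ | $\mathbf{1/3}$ | $\mathbf{5/16}$ | $\mathbf{1/d}$ |
| **Known equations, $C^2$ in the noise (sharp)** | $\mathbf{5/12}$ | $\mathbf{3/8}$ | $\mathbf{1/3}$ | $\mathbf{1/d}$ |

*Table 1: Exponents of the 1-Wasserstein radius, ignoring logarithms. The last two rows are proved here.*

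**Our Contribution.** We answer Q2 with an estimator (Theorem 1) and a matching lower bound (Theorem 2). The upper bound holds in the bicausal transport distance, which dominates the classical one. The lower bound holds in the classical distance and applies to ambiguity sets of any shape. It uses a graph of in-degree one and a single system of equations for all sample sizes.

The answer to Q1 follows. Losing invertibility lowers the exponent for every finite $\beta$ when $d\le2$. When $d=3$ it does so exactly if $\beta<3/2$, and when $d\ge4$ it never does.

### 1.1 Related Work

**Structured ambiguity sets.** Chaouach, Boskos and Oomen (2022) use independence of observed components to shrink the radius. EFS apply this idea to recovered noise variables. Both need samples of the independent components. Transport distances adapted to a graph are due to Cheridito and Eckstein (2025).

**Wasserstein rates.** For unstructured laws, see Fournier and Guillin (2015), Singh and Póczos (2018) and Weed and Bach (2019). The closest result that allows non-invertible equations is by Bartl and Eckstein (2025), extending Backhoff et al. (2022). They treat unknown Wasserstein-Lipschitz kernels on graphs whose parent sets are fully connected. Their exponent is $1/(\max\{d,2\}+kd)$ at in-degree $k$. Their faster rates need total-variation regularity, which we do not assume.

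**Entropy of convex hulls.** The number $(d+2\beta)/(4d+4\beta)$ is the usual statistical exponent for the convex hull of a smooth $d$-parameter family in Hilbert space. The entropy bounds behind it are due to Ball and Pajor (1990), Carl (1997) and Siegel and Xu (2024). We apply them at every scale, together with the minimum-distance method of Yatracos (1985). The main difficulty is to show that a structural equation can actually be this hard.

**Locally decodable codes.** In these codes each message symbol can be read from a few codeword symbols (Katz and Trevisan 2000). From matching vector codes we borrow the idea of storing a message in Fourier coefficients and decoding from a few translates (Yekhanin 2008; Dvir, Gopalan and Yekhanin 2011; Efremenko 2012). We need almost linear length, real coefficients, and translates that depend on the decoded index in a Lipschitz way. We obtain them from a multilevel form of the sphere construction of Behrend (1946).

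## 2 Preliminary Knowledge

**Data Model.** Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,n\}$. The variables satisfy

$$X_i=f_i(X_{\mathrm{pa}(i)},U_i)\in\mathbb R^d,$$

where the $U_i$ are independent with arbitrary unknown laws $\mu_i$ on $[0,1]^d$. The equations $\mathcal F=\{f_i\}$ are known. Write $\mathbb P_\mu$ for the law of $X$ and $\mathcal P^{\mathcal F}$ for the set of all these laws. We observe $N$ independent copies of $X$.

Let $|\cdot|$ be the maximum norm. The $C^\beta$ norm is the largest of the sup norms of the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. Thus $\beta=1$ means bounded and Lipschitz.

**Assumption 1.** There are $\beta\ge1$ and $L>0$ such that, for all $i,x,x',u$,

$$|f_i(x,u)-f_i(x',u)|\le L\sum_{j\in \mathrm{pa}(i)}|x_j-x_j'|,\qquad \|f_i(x,\cdot)\|_{C^\beta}\le L .$$

**Transport Distances.** Let $W$ be the 1-Wasserstein distance for the cost $\sum_i|x_i-y_i|$. The bicausal distance $W^{\rm bc}(\mathbb P,\mathbb Q)$ allows only plans of the form

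$$\bigotimes_i\pi_i(dx_i,dy_i\mid x_{\mathrm{pa}(i)},y_{\mathrm{pa}(i)}),$$

where $\pi_i$ couples $\mathbb P(dx_i\mid x_{\mathrm{pa}(i)})$ with $\mathbb Q(dy_i\mid y_{\mathrm{pa}(i)})$. The adapted and $\mathcal G$-causal distances considered by EFS lie between $W$ and $W^{\rm bc}$.

**Structural Ambiguity Set.** We use the sets $\{\mathbb Q\in\mathcal P^{\mathcal F}:W^{\rm bc}(\hat{\mathbb P},\mathbb Q)\le\delta\}$. Under the assumptions and cost of EFS, their structural distance equals both $W$ and $W^{\rm bc}$ on $\mathcal P^{\mathcal F}$. This follows from their Proposition 2 and the tensorization identity in their supplement. So these sets extend theirs to non-invertible equations.

Throughout, put

$$\alpha=\frac{d+2\beta}{4d+4\beta},\qquad \alpha_*=\min\{\alpha,1/d\}.$$

## 3 Concentration without Invertibility

Fix a node, and write $f$ for its equation, $Z$ for its parents and $Y$ for its value. Let $\rho_{z,\mu}=f(z,\cdot)_\#\mu$. We compare these conditional laws after smoothing.

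Let $\varphi$ be the density of $\sum_{k\ge1}2^{-k}V_k$, where the $V_k$ are independent and uniform on $[-1,1]^d$. It is even, infinitely differentiable and supported in $[-1,1]^d$. Put $\varphi_j(y)=2^{jd}\varphi(2^jy)$. For a law $\nu$ of the parents, define

$$\ell_j(z;\mu,\mu')=\|(\rho_{z,\mu}-\rho_{z,\mu'})*\varphi_j\|_{L^1},\qquad d_{j,\nu}(\mu,\mu')=\int\ell_j(z;\mu,\mu')\,\nu(dz).$$

**Proposition 1 (Entropy at One Scale).** For all $\nu$, $j\ge0$ and $0<\epsilon\le1$, the laws on $[0,1]^d$ have an $\epsilon$-net $\mathcal N$ for $d_{j,\nu}$ with

$$\log|\mathcal N|\le C(d,\beta,L)\,2^{jd}\epsilon^{-2d/(d+2\beta)}.$$

The number of parents does not appear in this bound, which suggests the following estimator.

> **Algorithm 1 (run at each node).** The input is $(Z^k,Y^k)_{k\le N}$. Let $\nu_N$ be the empirical law of the $Z^k$, and let $J=\lfloor d^{-1}\log_2N\rfloor$.
>
> 1. For $0\le j\le J$, put $\epsilon_j=(N2^{-jd})^{-\alpha}$ and take a smallest $\epsilon_j$-net $\mathcal N_j$ for $d_{j,\nu_N}$.
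> 2. For $\mu',\mu''\in\mathcal N_j$, form the test function $\psi(z,\cdot)=\varphi_j*\operatorname{sign}\big((\rho_{z,\mu'}-\rho_{z,\mu''})*\varphi_j\big)$.
> 3. With the maximum over these test functions, put
> $$\Delta_j(\mu)=\max_\psi\Big|\frac1N\sum_k\Big(\psi(Z^k,Y^k)-\int\psi(Z^k,y)\,\rho_{Z^k,\mu}(dy)\Big)\Big|.$$
> 4. Output a law $\hat\mu$ that minimizes $\sum_{j\le J}2^{-j}\Delta_j$ to within $1/N$.

Let $\Gamma$ be the sum of $L^{\text{length}}$ over all directed paths in $\mathcal G$, including those of length zero.

**Theorem 1 (Upper Bound).** Let Assumption 1 hold, and let $N\ge2$ and $0<\varepsilon<1$. For all noise laws, with probability at least $1-\varepsilon$,

$$W^{\rm bc}(\mathbb P_{\hat\mu},\mathbb P_\mu)\le C(d,\beta,L)\,\Gamma\Big(N^{-\alpha_*}+\sqrt{\frac{\log(n/\varepsilon)}{N}}\Big).$$

In the single case $(d,\beta)=(3,3/2)$, the term $N^{-\alpha_*}$ is multiplied by $\log N$.

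## 4 A Matching Lower Bound

We first describe the idea for $d=\beta=1$. We store about $M$ signs in Fourier coefficients of the noise density, each of size about $M^{-1/2}$. The parent selects one frequency. A Lipschitz equation can move mass by about $1/M$ at that frequency, which produces a signal of size $M^{-3/2}$. If nothing else were visible, learning the signs would take about $M\cdot M^3$ samples. This gives the exponent $3/8$.

The obstacle is that the output also reveals the other coefficients, and a scalar noise has no spare coordinate with which to mask them. We cancel them by folding several translates of the noise onto each other. Folding $m$ branches shrinks the range of a Lipschitz function by a factor $m$. So we must isolate each of almost $M$ frequencies using far fewer than $M$ translates.

Fix an integer $r\ge4$, let $B$ be a sufficiently large integer, and put

$$R=B^{r^2},\qquad M=R^r,\qquad e(x)=\exp(2\pi\mathrm ix).$$

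In this section, implied constants depend only on $d,\beta,r$.

**Proposition 2 (Sparse Isolating Filters).** There is a set $S_0\subset\{1,\dots,R-1\}$ with the following properties. Let $S$ consist of the integers $\xi=\sum_{s=0}^{r-1}\xi^{(s)}R^s$ with all $\xi^{(s)}\in S_0$, and put $z(\xi)=\sum_s\xi^{(s)}R^{-s-1}$. Then $|S|\gtrsim MR^{-3}$. There are also probability weights $p_1,\dots,p_m$, with $R^{3/2}\le m\lesssim R^3$, and real shifts $t_b(\xi)$, such that for distinct $\xi,\zeta\in S$:

(i) $\big|\sum_bp_b\,e\big(t_b(\xi)(\xi-\zeta)\big)\big|\le M^{-d-2}$;

(ii) $|t_b(\xi)-t_b(\zeta)|\lesssim R^2|z(\xi)-z(\zeta)|$ for every $b$.

Let $\Xi=S\times\{0,\dots,M-1\}^{d-1}$ and $K=|\Xi|$, so that $M^dR^{-3}\lesssim K\le M^d$. Extend $z$ by

$$z(\xi)=(z(\xi_1),\xi_2/M,\dots,\xi_d/M)\in[0,1)^d.$$

These points are $1/M$-separated. The next result turns the filters into functions of the noise.

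**Proposition 3 (An Equation That Decodes One Sign).** There are functions $g_\xi:[0,1]^d\to[-1,1]$ for $\xi\in\Xi$, a set $\Lambda\subset\{\pm1\}^\Xi$, laws $\mu_0$ and $(\mu_\lambda)_{\lambda\in\Lambda}$ on $[0,1]^d$, and a number $\sigma$, such that:

(i) $\|g_\xi\|_{C^\beta}\lesssim R^{3\beta}$ and $\|g_\xi-g_\zeta\|_\infty\lesssim R^2|z(\xi)-z(\zeta)|$;

(ii) $|\Lambda|\ge\frac12\exp(K/8)$, and distinct elements of $\Lambda$ differ in at least $K/4$ coordinates;

(iii) for all $\xi\in\Xi$ and $\lambda\in\Lambda$,

$$\lambda_\xi\int g_\xi\,d(\mu_\lambda-\mu_0)\ge\sigma,\qquad \mathrm{KL}\big((g_\xi)_\#\mu_\lambda\,\|\,(g_\xi)_\#\mu_0\big)\lesssim\sigma^2;$$

(iv) $R^{-4}\lesssim\sigma M^{\beta+d/2}\le B^{-2}R^{-3/2}$.

Placing these functions at the end of a Markov chain gives the main result.

**Theorem 2 (Lower Bound).** Fix $d\ge1$ and $\beta\ge1$.

(i) Let $n\ge5$ and $a=\min\{\alpha+\frac{9}{4(n-1)},\frac1d\}$. There are $c>0$ and a system $\mathcal F$ on the path $1\to\dots\to n$, satisfying Assumption 1 with $L=1$, such that for all large $N$,

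$$\inf_{\hat{\mathbb P}}\ \sup_{\mathbb P\in\mathcal P^{\mathcal F}}\ \mathbb P^{\otimes N}\big(W(\hat{\mathbb P},\mathbb P)\ge cN^{-a}\big)\ge\tfrac12 .$$

The first $n-1$ equations have the additive form $\phi_i(x)+c_iu$ with $c_i>0$.

(ii) For this system, consider any data-driven set that covers each $\mathbb P\in\mathcal P^{\mathcal F}$ with probability at least $3/4$. For all large $N$, under some $\mathbb P$, its $W$-diameter is at least $2cN^{-a}$ with probability at least $1/4$.

(iii) For every $a>\alpha_*$, the bound in (i) holds with $W^{\rm bc}$ in place of $W$ for a system on the two-node graph $1\to2$.

For $d=\beta=1$ and $n=20$, part (i) gives $a=3/8+9/76<1/2$.

**Corollary 1 (The Dimension-Free Exponent).** Fix $d,\beta$ and a distance between $W$ and $W^{\rm bc}$. Call $a$ attainable if, for every graph and every system satisfying Assumption 1, some data-driven ball of radius $O(N^{-a})$ covers each law in $\mathcal P^{\mathcal F}$ with probability at least $3/4$. The supremum of the attainable exponents is $\alpha_*$.

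## 5 Discussion and Limitations

Known equations remove the number of variables from the exponent even when the noise cannot be recovered. For low-dimensional noise, however, invertibility is worth a power of $N$, and no other estimator or shape of ambiguity set makes up for it.

The exponent is sharp over all graphs, and in the bicausal distance it is sharp on two nodes. For a fixed path in the classical distance, our two exponents differ by at most $9/(4(n-1))$, and we do not close this gap. We treat only transport of order one. Algorithm 1 is not computationally efficient. The lower bound is asymptotic and uses an equation with arbitrarily many folds, so equations with boundedly many folds may allow faster rates.

## A Appendix

**Notation.** We write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$, and $\|\cdot\|_2$ for the Euclidean norm. Implied constants depend on $(d,\beta,L)$ in Sections B.1–B.2 and on $(d,\beta,r)$ afterwards. Auxiliary symbols are local to each proof.

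### A.1 Supplementary Preliminary Knowledge

Besides symmetrization and the inequalities of Hoeffding and McDiarmid, we use four standard facts.

**Maurey's lemma.** Let $V$ be a finite set of vectors of norm at most $\tau$ in a Hilbert space. Every point of its convex hull is within $\tau/\sqrt k$ of an average of $k$ elements of $V$, with repetition allowed. There are at most $\binom{|V|+k}{k}$ such averages.

**Whitney extension** (see Johnson, Lindenstrauss and Schechtman 1986). A Lipschitz map from a closed subset of $\mathbb R^d$ to a Banach space extends to $\mathbb R^d$, with its Lipschitz constant multiplied by at most $C(d)$. The extension is built from a partition of unity, so its values are convex combinations of the original values.

**Packing.** A subset of $\{\pm1\}^K$ with at least $2^{K-1}$ points contains at least $\frac12\exp(K/8)$ points at mutual Hamming distance at least $K/4$. This follows by greedy selection, since a ball of radius $K/4$ has at most $2^K\exp(-K/8)$ points.

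**Fano's inequality.** Suppose that $N\max_\lambda\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_0)+\log2\le\frac12\log|\Lambda|$. Then every rule for identifying $\lambda\in\Lambda$ from $N$ samples errs with probability at least $1/2$ for some $\lambda$.

## B Supplementary: Proof Section

### B.1 Proof of Proposition 1

The following lemma is the entropy bound of Siegel and Xu (2024). We include a proof because we need a constant that is uniform in $\Phi$.

**Lemma 1.** Let $\Phi$ map $[0,1]^d$ to a Hilbert space, with $\|\Phi\|_{C^\beta}\le1$. For $0<\epsilon\le1$, the set of all $\int\Phi\,d\mu$, with $\mu$ a probability law, is covered by $\exp(C(d,\beta)\epsilon^{-2d/(d+2\beta)})$ balls of radius $\epsilon$.

*Proof.* On each dyadic cube of side $2^{-j}$, let $\Phi_j$ be the Taylor polynomial of $\Phi$ of degree $\lceil\beta\rceil-1$ at the centre. Put $\Phi_{-1}=0$.

On each such cube, $\Phi_j-\Phi_{j-1}$ is a polynomial of sup norm $O(2^{-j\beta})$. Its coefficients, in coordinates rescaled to the unit cube, obey the same bound. Hence $\int(\Phi_j-\Phi_{j-1})\,d\mu$ lies in the convex hull of $O(2^{jd})$ fixed vectors of norm $O(2^{-j\beta})$.

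Fix an integer $I\ge0$. Apply Maurey's lemma at level $j$ with

$$k_j=\lceil2^{Id+(2\beta+2)(I-j)}\rceil\quad(j\le I),\qquad k_j=2^{Id-(j-I)}\quad(I<j\le I+Id),$$

and discard the higher levels. Since $\beta\ge1$, the total error is at most a constant times

$$2^{-I(\beta+d/2)}\Big(\sum_{j\le I}2^{-(I-j)}+\sum_{j>I}2^{-(\beta-1/2)(j-I)}\Big)+2^{-\beta I(1+d)}\lesssim2^{-I(\beta+d/2)}.$$

Use $\log\binom{a+b}{a}\le a+a\log(1+b/a)$ and its symmetric version. The logarithm of the number of approximants is then at most a constant times

$$\sum_{j\le I}2^{jd}(1+I-j)+\sum_{j>I}2^{Id-(j-I)}(1+j-I)\lesssim2^{Id}.$$

Take the smallest $I$ for which the error bound is at most $\epsilon$. ∎

Now put $s=2^{-j}$ and partition $[0,1]^d$ into cubes $Q$ of side $s$ with lower corners $u_Q$. Because $\beta\ge1$, the functions

$$F_z(v)=\frac{f(z,u_Q+sv)-f(z,u_Q)}{s},\qquad v\in[0,1]^d,$$

have $C^\beta$ norm $O(1)$, uniformly in $z$ and $Q$. The functions $\Phi(v)(z,y)=\varphi(y-F_z(v))$ therefore vanish for $y$ outside a fixed cube. They define a map $\Phi$ into $L^2(\nu\otimes dy)$ of $C^\beta$ norm $O(1)$.

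Let $\mu,\mu'$ be supported in $Q$, and let $\tilde\mu,\tilde\mu'$ be their rescalings to $[0,1]^d$. A change of variables in $y$ and Cauchy–Schwarz give

$$d_{j,\nu}(\mu,\mu')=\Big\|\int\Phi\,d(\tilde\mu-\tilde\mu')\Big\|_{L^1}\lesssim\Big\|\int\Phi\,d(\tilde\mu-\tilde\mu')\Big\|_{L^2}.$$

By Lemma 1, the laws on $Q$ have an $\epsilon$-net of log-size $O(\epsilon^{-2d/(d+2\beta)})$.

A general law is a mixture $\sum_Qw_Q\mu_Q$ of such laws, and

$$d_{j,\nu}\Big(\sum_Q w_Q\mu_Q,\sum_Q w'_Q\mu'_Q\Big)\le\max_Qd_{j,\nu}(\mu_Q,\mu_Q')+\|w-w'\|_1 .$$

The weight vectors have an $\epsilon$-net of log-size at most $2^{jd}\log(3/\epsilon)$. Combining the nets, with $\epsilon/2$ in place of $\epsilon$, proves the proposition. ∎

### B.2 Proof of Theorem 1

**Lemma 2.** For laws $\rho,\rho'$ on $[-L,L]^d$,

$$W(\rho,\rho')\lesssim2^{-J}+\sum_{j=0}^J2^{-j}\|(\rho-\rho')*\varphi_j\|_{L^1}.$$

*Proof.* Let $\upsilon_j$ be the uniform density on $[-2^{-j},2^{-j}]^d$. By construction $\varphi_{j-1}=\upsilon_j*\varphi_j$. For a 1-Lipschitz $\Psi$ with $\Psi(0)=0$, write

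$$\Psi=(\Psi-\Psi*\varphi_J)+\Psi*\varphi_0+\sum_{j=1}^J(\Psi-\Psi*\upsilon_j)*\varphi_j .$$

We have $\|\Psi-\Psi*\varphi_J\|_\infty\le2^{-J}$ and $\|\Psi-\Psi*\upsilon_j\|_\infty\le2^{-j}$. Also $|\Psi|\le L+1$ on the support of $(\rho-\rho')*\varphi_0$. Integrate against $\rho-\rho'$ and apply Kantorovich duality. ∎

**Step 1: one node.** To make Algorithm 1 measurable, restrict its choices to finitely supported laws with rational atoms and weights, and take the first admissible choice in a fixed enumeration. These laws are dense for every $d_{j,\nu}$.

Let $\mu$ be the true noise law and $\nu$ the true law of the parents. Since $1/\alpha=2+2d/(d+2\beta)$, Proposition 1 gives $\log|\mathcal N_j|\lesssim N\epsilon_j^2$. Note also that $N\epsilon_j^2\ge1$.

Every test function $\psi$ at level $j$ is bounded by $1$. For all laws $\mu^a,\mu^b$ it satisfies

$$\Big|\iint\psi(z,y)\,(\rho_{z,\mu^a}-\rho_{z,\mu^b})(dy)\,\nu_N(dz)\Big|\le d_{j,\nu_N}(\mu^a,\mu^b),$$

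with equality for the pair that defines $\psi$. Approximating $\hat\mu$ and $\mu$ by net points gives

$$d_{j,\nu_N}(\hat\mu,\mu)\le4\epsilon_j+\Delta_j(\hat\mu)+\Delta_j(\mu).$$

Put $G_j=\sup_{\mu'}|d_{j,\nu}(\mu',\mu)-d_{j,\nu_N}(\mu',\mu)|$. By the choice of $\hat\mu$,

$$\sum_{j\le J}2^{-j}d_{j,\nu}(\hat\mu,\mu)\le\frac1N+\sum_{j\le J}2^{-j}\big(4\epsilon_j+2\Delta_j(\mu)+G_j\big).\tag{1}$$

The noise of a node is independent of its parents. So, given $Z^1,\dots,Z^N$, the test functions are fixed and the $Y^k$ are independent with laws $\rho_{Z^k,\mu}$. Hoeffding's inequality bounds the conditional probability that $\Delta_j(\mu)>x$ by $2|\mathcal N_j|^2\exp(-Nx^2/2)$.

The functions $\ell_j(\cdot;\mu',\mu)$ take values in $[0,2]$, and those with $\mu'\in\mathcal N_j$ form an $\epsilon_j$-net of them in $L^1(\nu_N)$. Symmetrization and the maximal inequality for a finite class give $\mathbb EG_j\lesssim\epsilon_j$. McDiarmid's inequality gives $\Pr(G_j>\mathbb EG_j+x)\le\exp(-Nx^2/2)$.

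By a union bound, with probability at least $1-\exp(-t)$,

$$\Delta_j(\mu)+G_j\lesssim\epsilon_j+\sqrt{(t+j+1)/N}\qquad\text{for all }j\le J.$$

On this event, Lemma 2 and (1) yield

$$D:=\int W(\rho_{z,\hat\mu},\rho_{z,\mu})\,\nu(dz)\lesssim N^{-1/d}+N^{-\alpha}\sum_{j\le J}2^{j(d\alpha-1)}+\sqrt{\frac{t+1}N}.$$

As $\alpha<1/2$, this is $O(N^{-\alpha_*}+\sqrt{t/N})$ unless $d\alpha=1$. That equation reads $2\beta(d-2)=d(4-d)$. Its only solution with integer $d\ge1$ and $\beta\ge1$ is $(3,3/2)$, where the sum contributes a factor $\log N$.

**Step 2: the whole graph.** Take $t=\log(n/\varepsilon)$. With probability at least $1-\varepsilon$, the bound then holds for the errors $D_i$ at all nodes.

Keep the data fixed and couple $X\sim\mathbb P_\mu$ with $X'\sim\mathbb P_{\hat\mu}$ in topological order. At each node, use a measurably chosen optimal coupling of the two conditional laws (Villani 2009, Corollary 5.22). This plan is bicausal. The triangle inequality and Assumption 1 give

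$$\mathbb E|X_i-X_i'|\le D_i+L\sum_{j\in\mathrm{pa}(i)}\mathbb E|X_j-X_j'|.$$

Iterating and summing over $i$ bounds the cost by $\Gamma\max_iD_i$. ∎

### B.3 Proof of Proposition 2

**Lemma 3.** There is a set $S_0\subset\{1,\dots,R/B\}$ with $|S_0|\gtrsim R^{1-3/r}$, and for each $\xi\in S_0$ there are numbers $a_0(\xi),\dots,a_{r-2}(\xi)\in R^{-1}\mathbb Z\cap[0,1]$, such that

$$\max_j\|a_j(\xi)(\xi-\zeta)\|_{\mathbb T}\ge\frac1{4B^2}\qquad\text{for all }\zeta\in S_0\setminus\{\xi\}.$$

*Proof.* Put $D=\lfloor B/(20r)\rfloor$. Consider the integers

$$\xi=\sum_{0\le i,j<r}\xi_{ij}B^{ir+j},\qquad \xi_{i,r-1}=0,\qquad1\le\xi_{ij}\le D-1\ \text{ for } j\le r-2.$$

They lie in $[1,R/B]$. For $j\le r-2$, define two vectors in $\mathbb R^r$:

$$c_j(\xi)=(\xi_{ij})_{i<r},\qquad x_j(\xi)=\Big(\frac{\xi\bmod B^{ir+j+1}}{B^{ir+j}}\Big)_{i<r}.$$

Each coordinate of $x_j(\xi)-c_j(\xi)$ lies between $0$ and $(D-1)/(B-1)\le1/(20r)$. In particular, $x_j(\xi)\in[0,D]^r$ and $\|x_j(\xi)\|_2^2<B^2$.

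Divide $[0,B^2)$ into intervals of length $1/8$. By pigeonhole, there is a set $S_0$ on which each of the $r-1$ functions $\|x_j\|_2^2$ stays in one interval, with

$$|S_0|\ge(D-1)^{r(r-1)}(8B^2)^{-(r-1)}\gtrsim B^{r^2-3r}.$$

Define $a_j(\xi)=\sum_i\xi_{ij}B^{-(ir+j+2)}$. It lies in $[0,1]$, and it is a multiple of $1/R$ because $ir+j+2\le r^2$.

Given $\zeta\ne\xi$, take the largest $j$ with $c_j(\xi)\ne c_j(\zeta)$. Write $c=c_j(\xi)$, $x=x_j(\xi)$ and $x'=x_j(\zeta)$. For every $i$, the digits of $\xi$ and $\zeta$ in position $ir+j+1$ agree. Thus $(\xi-\zeta)B^{-(ir+j)}\equiv x_i-x_i'\pmod{B^2}$, and so

$$a_j(\xi)(\xi-\zeta)\equiv B^{-2}\langle c,x-x'\rangle\pmod1.$$

The integer vectors $c$ and $c_j(\zeta)$ differ, so

$$\begin{aligned}2\langle c,x-x'\rangle&=\|x\|_2^2-\|x'\|_2^2+\|x'-c\|_2^2-\|x-c\|_2^2\\&\ge-\frac18+\Big(1-\frac1{20r}\Big)^2-\frac1{400r}\ \ge\ \frac12 .\end{aligned}$$

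Also $\langle c,x-x'\rangle\le rD^2\le B^2/2$. Hence $B^{-2}\langle c,x-x'\rangle$ lies in $[1/(4B^2),1/2]$. ∎

With this $S_0$ we have $|S|=|S_0|^r\gtrsim MR^{-3}$. Put $q=(d+2)r^3$, so that $B^{-q}=M^{-d-2}$, and define

$$F(x)=\Big(\frac1{2B^3}\sum_{k=0}^{2B^3-1}e(kx)\Big)^q .$$

This trigonometric polynomial has nonnegative coefficients that sum to $1$. If $\|x\|_{\mathbb T}\ge1/(4B^2)$, then $|F(x)|\le(4B^3\|x\|_{\mathbb T})^{-q}\le B^{-q}$. For $\xi,\zeta\in S$, set

$$h_\xi(\zeta)=\prod_{s=0}^{r-1}\prod_{j=0}^{r-2}F\big(R^{-s}a_j(\xi^{(s)})(\xi-\zeta)\big).$$

Expanding the product gives $h_\xi(\zeta)=\sum_bp_b\,e(t_b(\xi)(\xi-\zeta))$, where

$$b=(b_{sj})\in\{0,\dots,2qB^3-1\}^{r(r-1)},\qquad t_b(\xi)=\sum_{s,j}b_{sj}R^{-s}a_j(\xi^{(s)}).$$

The $p_b$ are probability weights, some of them zero, and they do not depend on $\xi$. Their number $m=(2qB^3)^{r(r-1)}$ satisfies $R^{3/2}\le m\lesssim R^3$.

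Let $\xi\neq\zeta$, and let $s$ be the smallest index with $\xi^{(s)}\ne\zeta^{(s)}$. Then $R^{-s}(\xi-\zeta)\equiv\xi^{(s)}-\zeta^{(s)}\pmod R$. Since $Ra_j\in\mathbb Z$, Lemma 3 shows that one factor of $h_\xi(\zeta)$ has modulus at most $B^{-q}$. The others have modulus at most $1$, which proves (i).

For the same $s$, we have $|t_b(\xi)-t_b(\zeta)|\lesssim B^3R^{-s}$. All digits in $S_0$ are at most $R/B$, so $|z(\xi)-z(\zeta)|\ge\frac12R^{-s-1}$. As $B^3\le R$, this proves (ii). ∎

### B.4 Proof of Proposition 3

Keep $q$ and $h_\xi$ from Section B.3. Let $\gamma_0,\dots,\gamma_q$ be the real solution of the Vandermonde system

$$\sum_{k=0}^q\gamma_kk^j=\mathbf 1\{j=1\},\qquad 0\le j\le q,$$

with $0^0=1$. By Taylor's theorem, $E(x)=\sum_k\gamma_ke(kx)-2\pi\mathrm ix$ satisfies

$$|E(x)|\lesssim|x|^{q+1},\qquad|E'(x)|\lesssim|x|^q.\tag{2}$$

A *branch* is a triple $\omega=(b,k,\iota)$, where $b$ indexes a shift, $0\le k\le q$ and $\iota\in\{0,1\}$. There are $m'=2m(q+1)$ branches. Put

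$$A=\frac{M^{-d/2}}B,\qquad\eta=\frac{M^{-\beta}}B,\qquad\sigma=\frac{A\eta}{m'}.$$

The bounds on $m$ give (iv).

**Step 1: the noise laws.** For $\lambda\in\{\pm1\}^\Xi$, let

$$v_\lambda(y)=A\sum_{\zeta\in\Xi}\lambda_\zeta\,e(\zeta\cdot y),\qquad y\in\mathbb R^d.$$

This function is periodic, and it has mean zero because $\zeta_1\ge1$. The function $v_\lambda/A$ is $O(M^{d+1})$-Lipschitz. Hoeffding's inequality on a grid of mesh $M^{-d-1}$ therefore shows that at least half of all $\lambda$ satisfy

$$\|v_\lambda\|_\infty\lesssim A\sqrt{K\log M}\lesssim\sqrt{\log B}/B .$$

For large $B$, these $\lambda$ have $\max_k|\gamma_k|\,\|v_\lambda\|_\infty\le1$. Choose $\Lambda$ among them by the packing bound. This gives (ii).

Draw a branch $\omega$ uniformly. Given $\omega=(b,k,\iota)$, draw $(t,w)\in[0,1]\times[0,1]^{d-1}$ with density

$$1+\gamma_k\operatorname{Re}\big[\mathrm i^\iota v_\lambda(t,w)\big].$$

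Number the branches $0,\dots,m'-1$, and let $\mu_\lambda$ be the law of

$$U=\Big(\frac{3\omega+1+t}{3m'},\,w\Big)\in[0,1]^d.$$

Define $\mu_0$ in the same way with $v_\lambda$ replaced by $0$. When $d=1$, the variable $w$ is absent.

**Step 2: the functions.** Fix $\xi\in\Xi$ and abbreviate $t_b=t_b(\xi_1)$. For $y=(\theta,w)\in\mathbb R^d$, write $y_b=(\theta-t_b,w)$ and set

$$H_{b,\iota}(y)=p_b\sin(2\pi\theta)\operatorname{Re}\big[\mathrm i^\iota e(\xi\cdot y_b)\big],\qquad T_\omega(y)=\theta-t_b+k\eta H_{b,\iota}(y).$$

We have $|H_{b,\iota}|\le1$, and its derivatives of order $j$ are $O_j(M^j)$. Since $\eta M\le1/B$, we get $\partial_\theta T_\omega\in[\frac12,\frac32]$ for large $B$. Also $T_\omega(\theta+1,w)=T_\omega(\theta,w)+1$. Hence $T_\omega(\cdot,w)$ has a smooth inverse $\Theta_\omega(\cdot,w)$, and both maps induce diffeomorphisms of the circle.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. With $\tau_\omega=3m'u_1-3\omega-1$, define

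$$g_\xi(u_1,w)=\sum_\omega\chi(\tau_\omega)\cos\big(2\pi\Theta_\omega(\tau_\omega,w)\big).$$

The summands have disjoint supports. For the noise of Step 1 we get $g_\xi(U)=\cos(2\pi\Theta_\omega(t,w))$.

**Step 3: regularity.** By definition of the inverse,

$$\Theta_\omega(t,w)=t+t_b+\eta G(t,w),\qquad G(t,w)=-kH_{b,\iota}(\Theta_\omega(t,w),w).\tag{3}$$

Consider the rescaled map $(\theta,w)\mapsto(MT_\omega(\theta/M,w/M),w)$. Its Jacobian determinant is at least $1/2$, and its derivatives of each positive order are bounded uniformly in $B$. The derivatives of its inverse are therefore bounded as well. By the chain rule, the derivatives of $G$ of order $j$ are $O_j(M^j)$.

Interpolating between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ gives $\|\eta G\|_{C^\beta}\lesssim\eta M^\beta\le1$. So $\cos(2\pi\Theta_\omega)$ has $C^\beta$ norm $O(1)$, and $\|g_\xi\|_{C^\beta}\lesssim(m')^\beta\lesssim R^{3\beta}$.

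For $\zeta\ne\xi$, equation (3) gives

$$\|g_\xi-g_\zeta\|_\infty\lesssim\max_b|t_b(\xi_1)-t_b(\zeta_1)|+\eta.$$

Now use Proposition 2(ii) and $\eta\le1/M\le|z(\xi)-z(\zeta)|$. This proves (i).

**Step 4: cancellation.** Let $\varrho_\lambda$ be the density of $\Theta_\omega(t,w)\bmod1$ under $\mu_\lambda$, and let $\varrho_0$ be its density under $\mu_0$. We claim that, uniformly in $\theta,\xi,\lambda$,

$$\varrho_0\ge\tfrac12,\qquad\varrho_\lambda(\theta)-\varrho_0(\theta)=\sigma\big(2\pi\lambda_\xi\cos(2\pi\theta)+O(1/M)\big).\tag{4}$$

The change of variables $t=T_\omega(\theta,w)$ gives

$$\varrho_\lambda(\theta)=\frac1{m'}\sum_\omega\int\partial_\theta T_\omega\,\Big(1+\gamma_k\operatorname{Re}\big[\mathrm i^\iota v_\lambda(T_\omega,w)\big]\Big)\,dw .$$

Setting $v_\lambda=0$ shows that $\varrho_0\ge1/2$. Let $V(y)=A\sum_\zeta\lambda_\zeta e(\zeta\cdot y)/(2\pi\mathrm i\zeta_1)$, which is a primitive of $v_\lambda$ in the first variable. Then

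$$\varrho_\lambda-\varrho_0=\frac1{m'}\,\partial_\theta\int\sum_{b,\iota}\operatorname{Re}\Big[\mathrm i^\iota\sum_k\gamma_kV(T_{(b,k,\iota)},w)\Big]dw.\tag{5}$$

Write $H=H_{b,\iota}(y)$. By the definition of $E$,

$$\sum_k\gamma_kV(T_{(b,k,\iota)},w)=\eta H\,v_\lambda(y_b)+A\sum_\zeta\lambda_\zeta\,e(\zeta\cdot y_b)\frac{E(\zeta_1\eta H)}{2\pi\mathrm i\zeta_1}.\tag{6}$$

We have $|\zeta_1\eta H|\le\eta M\le1/B$ and $|\partial_\theta H|\lesssim M$. By (2), the $\theta$-derivative of the second term in (6) is $O(AK\eta MB^{-q})=O(A\eta/M)$.

This remainder must still be summed over $b$ and $\iota$. For that we use the sharper bounds $|H|\le p_b$ and $|\partial_\theta H|\lesssim p_bM$, which improve the estimate to $O(p_bA\eta/M)$. Since $\sum_bp_b=1$, the remainders contribute $O(\sigma/M)$ to (5) in total.

For the first term in (6), use the identity $\sum_{\iota=0}^1\operatorname{Re}[\mathrm i^\iota x]\operatorname{Re}[\mathrm i^\iota x']=\operatorname{Re}[\bar xx']$ for complex $x,x'$. It gives

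$$\begin{aligned}\sum_{b,\iota}\eta H_{b,\iota}(y)\operatorname{Re}\big[\mathrm i^\iota v_\lambda(y_b)\big]&=\eta\sin(2\pi\theta)\operatorname{Re}\sum_bp_b\,e(-\xi\cdot y_b)\,v_\lambda(y_b)\\&=A\eta\sin(2\pi\theta)\operatorname{Re}\sum_\zeta\lambda_\zeta\,h_{\xi_1}(\zeta_1)\,e\big((\zeta-\xi)\cdot y\big).\end{aligned}$$

Integration over $w$ removes every $\zeta$ that differs from $\xi$ in one of the last $d-1$ coordinates. The term $\zeta=\xi$ equals $A\eta\lambda_\xi\sin(2\pi\theta)$, because $h_{\xi_1}(\xi_1)=1$. At most $M$ other terms remain. By Proposition 2(i), each has $\theta$-derivative $O(A\eta M\cdot M^{-d-2})$. Substituting into (5) proves (4).

**Step 5: conclusion.** By (4), for large $B$,

$$\lambda_\xi\int g_\xi\,d(\mu_\lambda-\mu_0)=\lambda_\xi\int_0^1\cos(2\pi\theta)(\varrho_\lambda-\varrho_0)\,d\theta=\sigma\big(\pi+O(1/M)\big)\ge\sigma.$$

The output $g_\xi(U)$ is a function of $\Theta_\omega\bmod1$. By data processing, the divergence in (iii) is at most $\int(\varrho_\lambda-\varrho_0)^2/\varrho_0\lesssim\sigma^2$. ∎

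### B.5 Proof of Theorem 2

It suffices to construct a system with some finite constant $L\ge1$. Multiplying $X_i$ by $L^{-i}$ then gives a system with constant $1$, and changes distances by a factor of at most $L^n$.

**Step 1: one system for all sample sizes.** Put $r=n-1$, and let $B$ range over all sufficiently large powers of two. Each $B$ has its own objects from Propositions 2 and 3. Let $\kappa=R^{-3\beta}$ and

$$\tau_B(z)=\frac{(2,\dots,2)+z}{B},\qquad z\in[0,1]^d.$$

The cube $\tau_B([0,1]^d)$ is at distance at least $1/(2B)$ from the origin and from all cubes with larger $B$. Define

$$\phi(\tau_B(z))=\frac z{BR},\qquad f_n\big(\tau_B(z(\xi)),u\big)=\big(\kappa g_\xi(u),0,\dots,0\big),$$

and put $\phi(0)=0$ and $f_n(0,\cdot)=0$. Both domains of definition are closed subsets of $\mathbb R^d$.

Regard $x\mapsto f_n(x,\cdot)$ as a map into the continuous functions with the sup norm. Within one cube, its Lipschitz constant is $O(\kappa R^2B)=O(1)$ by Proposition 3(i), and that of $\phi$ is $1/R$. Both maps are bounded by $1/B$ on the cube indexed by $B$, so they are also Lipschitz across cubes and at the origin. Moreover, $\|\kappa g_\xi\|_{C^\beta}\lesssim1$.

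Extend both maps to $\mathbb R^d$ by Whitney extension. Convex combinations preserve the sup and $C^\beta$ bounds. Set $f_1(u)=u$ and $f_i(x,u)=\phi(x)+u$ for $2\le i\le r$. The resulting system satisfies Assumption 1 and does not depend on $N$.

**Step 2: the hypotheses.** Given a large $N$, take the smallest $B$ with $M^{2d+2\beta}\ge N$. Then $M\asymp N^{1/(2d+2\beta)}$.

Let $\xi$ be uniform on $\Xi$, and expand $z(\xi)=\sum_{s=1}^rD_sR^{-s}$ in base $R$. The digit vectors $D_s$ are independent and uniform on $S_0\times\{0,\dots,R-1\}^{d-1}$. Use the independent noises $U_i=\tau_B(D_{r+1-i}/R)$ for $i\le r$. By induction,

$$X_i=\tau_B(z_i),\qquad z_i=\frac{z_{i-1}+D_{r+1-i}}{R},\qquad z_0=0.$$

In particular, $X_r=\tau_B(z(\xi))$.

Write $x(\xi)$ for the trajectory $(X_1,\dots,X_r)$. Two such trajectories are at least $1/(BR)\ge R^{-2}$ apart at the first step where their digits differ.

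Let $\mathbb P_\lambda$ be the law of $X$ when $U_n\sim\mu_\lambda$, and define $\mathbb P_0$ likewise.

**Step 3: separation.** Fix distinct $\lambda,\lambda'\in\Lambda$. On the points $(x(\xi),y)$ with $|y|\le1$, the function

$$\Psi(x(\xi),y)=\tfrac14R^{-2}(\lambda_\xi-\lambda'_\xi)\,y_1$$

is 1-Lipschitz, because the trajectories are $R^{-2}$-separated and $|\Psi|\le\frac12R^{-2}$. If $\lambda_\xi\ne\lambda_\xi'$, Proposition 3(iii) gives $\lambda_\xi\int g_\xi\,d(\mu_\lambda-\mu_{\lambda'})\ge2\sigma$. This happens for at least a quarter of all $\xi$. Therefore

$$W(\mathbb P_\lambda,\mathbb P_{\lambda'})\ge\tfrac14R^{-2}\kappa\sigma\gtrsim M^{-\beta-d/2-(3\beta+6)/r}\gtrsim N^{-\alpha-9/(4r)}.\tag{7}$$

The last step uses $(3\beta+6)/(2d+2\beta)\le9/4$.

**Step 4: information.** The law of $(X_1,\dots,X_r)$ does not depend on $\lambda$. By Proposition 3(iii) and (iv),

$$N\,\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_0)\lesssim M^{2d+2\beta}\sigma^2\le M^dR^{-3}B^{-4}\lesssim KB^{-4}.$$

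Since $r\ge4$, we have $K\to\infty$ with $B$, and $\log|\Lambda|\ge K/8-\log2$. So Fano's inequality applies for large $N$.

Let $2\delta$ be the separation in (7). An estimate at distance less than $\delta$ from the truth identifies $\lambda$. So does a set that contains the truth and has diameter less than $2\delta$. For any given procedure, the relevant event thus has probability at most $1/2$ under some $\mathbb P_\lambda$. This proves (i) and (ii) with the exponent $\alpha+9/(4r)$.

**Step 5: the exponent $1/d$.** This is the classical argument, applied to $X_1=U_1$ with all other noises constant. Take $K'=8N$ disjoint pairs of points in $[0,1]^d$, with all points at mutual distance $\gtrsim N^{-1/d}$. Give the two points of pair $j$ the masses $(1\pm\lambda_j/2)/(2K')$.

Each of these laws has divergence at most $1/4$ from the uniform law on the $2K'$ points. The packing bound gives at least $\frac12\exp(N)$ of them at mutual total variation distance at least $1/8$, and hence at Wasserstein distance $\gtrsim N^{-1/d}$. Fano's inequality applies for large $N$, which completes (i) and (ii).

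**Step 6: two nodes.** Keep the last equation of Step 1, with $r\ge4$ arbitrary, and give it the single parent $X_1=U_1=\tau_B(z(\xi))$. On two nodes,

$$W^{\rm bc}(\mathbb P,\mathbb Q)=\inf_\pi\int\Big(|x-x'|+W\big(\mathbb P(\cdot\mid x),\mathbb Q(\cdot\mid x')\big)\Big)\,\pi(dx,dx'),$$

where $\pi$ couples the first marginals. This is a Wasserstein distance between the laws of the pairs (first coordinate, conditional law), so it satisfies the triangle inequality.

Compare $\mathbb P_\lambda$ with $\mathbb P_{\lambda'}$, and let $x=\tau_B(z(\xi))$ with $\lambda_\xi\ne\lambda_\xi'$. If $x'=x$, the integrand is at least $2\kappa\sigma$. If $x'\ne x$, it is at least $1/(BM)\ge\kappa\sigma$. Hence $W^{\rm bc}(\mathbb P_\lambda,\mathbb P_{\lambda'})\ge\kappa\sigma/4$, and (7) holds for $W^{\rm bc}$. Steps 4 and 5 are unchanged. Taking $r$ large proves (iii). ∎

### B.6 Proof of Corollary 1

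Theorem 1 with $\varepsilon=1/4$ shows that every $a<\alpha_*$ is attainable. If $a>\alpha_*$, choose $n$ so large that $\min\{\alpha+\frac9{4(n-1)},\frac1d\}<a$. For the system of Theorem 2(i), a ball of radius $O(N^{-a})$ then has worst-case coverage at most $1/2$ for all large $N$. So $a$ is not attainable. ∎
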